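# Logarithmic coding and the limits of dynamic range under firing threshold fatigue in all-to-all excitable networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girardi-Schappo, Maler and Longtin found that threshold adaptation makes coding in a stochastic all-to-all network insensitive to the coupling $J$. The cost was a linear rate code of about 14 dB and a mean rate that ignores weak inputs. We determine how far these figures can be improved by *fatigue rules*, which never take a threshold below the neuron's bias. No such rule has a Stevens exponent smaller than 1 below the critical coupling $J_c$, or smaller than 1/2 at $J_c$. Above $J_c$ this barrier disappears. On any compact range of supercritical couplings, the ordinary jump-and-decay rule with a sufficiently long recovery time $\tau$ turns a weak input rate $r$ into bursts at intervals of order $\tau\ln(1/r)$. Power-law recovery gives any prescribed exponent in $(0,1)$, independent of $J$. We also find the best dynamic range of a fatigue rule. It is determined to within 0.4 dB for $J<10J_c/9$, and a rule with delayed fatigue makes it arbitrarily large for $J\ge10J_c/9$. Exponents and dynamic ranges refer to the infinite network started from rest, with resting threshold equal to the bias. The burst law also holds with high probability in finite networks that receive enough input spikes per time step.

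An excitable network with fixed thresholds responds best to weak inputs at its critical point. There the mean-field response is $\rho\sim r^{m}$ with Stevens exponent $m=1/2$, compared with $m=1$ below criticality (Kinouchi & Copelli, 2006). Spatial structure can compress the input further (Copelli *et al.*, 2002), and simulations of two stacked critical lattices give $m\approx0.08$ and more than 40 dB (Galera & Kinouchi, 2020). Ensembles of networks with tailored couplings also extend the range (Zierenberg *et al.*, 2020).

Girardi-Schappo *et al.* (2025) asked what single-cell threshold adaptation can do in an unstructured network without tuning the coupling. They obtained robust coding, with weak inputs appearing in the variance of the activity. Their rate code, however, has $m=1$ and a smaller dynamic range than the critical network with fixed thresholds.

Is this loss the price of robustness to the coupling? We keep their neurons, connectivity and input, change only the threshold rule, and prove that it is not. Their main rule lets the threshold decay through the bias, so that neurons fire spontaneously. If the threshold instead relaxes slowly *to* the bias, a supercritical network responds to weak inputs more strongly than any power law. We also prove upper bounds, so that both the best exponent and the best dynamic range of a fatigue rule are identified at every coupling.

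## Results

The network has $N$ neurons with bias $I$, gain $\Gamma$ and coupling $J$ (Methods A). Its fixed-threshold critical point is $J_c=1/\Gamma$, and we write $g=J/J_c$. In each time step the input makes each neuron fire with probability $P=1-e^{-r}$. The fraction firing at time $t$ is $\rho_t$. The response $\rho(r)$ is the mean rate, with $N\to\infty$ taken before the long-time average.

When $\rho(r)\to0$ as $r\to0$, the Stevens exponent is the limit $m$ of $\ln\rho(r)/\ln r$. The dynamic range is $\Delta r=10\log_{10}(r_{90\%}/r_{10\%})$, where $r_{10\%}$ and $r_{90\%}$ are the inputs at which the response has covered 10% and 90% of its range.

A *fatigue rule* is any rule that keeps $\theta_i(t)\ge I$ at all times. It may be nonlinear or random, and it may depend on the whole past of the network.

### A. Fatigue cannot strengthen the response at or below criticality

Define

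$$G(x)=P+(1-P)f(x),\qquad f(x)=(1-x)\min(1,gx),\tag{1}$$

and let $\rho_c(r)$ be the unique fixed point of $G$ in $(0,1)$. This is the response of the network with constant thresholds $\theta_i=I$.

**Theorem 1.** *Every fatigue rule satisfies $P\le\rho(r)\le\rho_c(r)$. In particular, its Stevens exponent, if it exists, is at least $1$ for $J<J_c$ and at least $1/2$ for $J=J_c$. Constant thresholds attain both values.*

For $J>J_c$ the ceiling $\rho_c(r)$ stays positive as $r\to0$. This leaves room for a response that vanishes very slowly.

### B. Above criticality the recovery kernel sets the response law

Let each spike add a decaying increment to the threshold:

$$\theta_i(t+1)=\theta_0+u\sum_{s\le t}k\!\left(\frac{t-s}{\tau}\right)X_i(s).\tag{2}$$

Here $X_i(s)\in\{0,1\}$ is the spike variable and $0\le\theta_0\le I$. The kernel $k$ is continuous and strictly decreasing, with $k(0)=1$. We assume that, for some $B$ and $\alpha>1$,

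$$k(v)\ge e^{-v},\qquad k(v+v')\ge k(v)k(v'),\qquad k(jv)\le Bj^{-\alpha}k(v).\tag{3}$$

The first two conditions are for $v,v'\ge0$, and the last is for $v\ge1$ and integers $j\ge1$. They hold for $k(v)=e^{-v}$, which is the usual threshold fatigue rule (Chacron *et al.*, 2001). They also hold for $k(v)=(1+v/\alpha)^{-\alpha}$.

We allow a mismatch $h=I-\theta_0\ge0$. When $h=0$, rule (2) is a fatigue rule. Put

$$D=P+h/J,\qquad \Lambda=\tau\,k^{-1}(D).$$

Thus $\Lambda$ is the time the kernel takes to fall to the level of the effective input $D$.

**Theorem 2.** *Fix $\Gamma>0$, $u>0$, a kernel satisfying (3), and $J_c<J_1\le J_2$. There are positive constants $\tau_0,\epsilon,c,C$, depending only on these data, with the following property. Let $J\in[J_1,J_2]$, $\tau\ge\tau_0$, $r>0$ and $h\ge0$, and suppose that $D\le c$ and $D\Lambda\le c$. Start the network from rest. For every $N$ and every $T\ge C\Lambda$, the following hold on $1\le t\le T$ with probability at least $1-6Te^{-cNP}$.*

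*(a) The times at which $\rho_t+h/J\ge\epsilon$ are grouped into bursts, each spanning at most $C$ steps. Consecutive burst onsets are between $c\Lambda$ and $C\Lambda$ steps apart.*

*(b) The temporal mean and the temporal variance of $\rho_t$ both lie between $c/\Lambda$ and $C/\Lambda$.*

*(c) If $k(v)=e^{-v}$, every interval between consecutive onsets differs from $\tau\ln(1/D)$ by at most $C[\tau+\ln(1/D)]$.*

For $h=0$, the conditions on $D$ hold for all small $r$, because $\alpha>1$. Letting $N\to\infty$ and then $r\to0$ gives

$$\rho(r)\asymp\frac{1}{\tau\ln(1/r)}\quad\text{for }k=e^{-v},\qquad\qquad \rho(r)\asymp\frac{r^{1/\alpha}}{\tau}\quad\text{for }k=(1+v/\alpha)^{-\alpha}.\tag{4}$$

Here $\asymp$ means equality up to constant factors, uniformly over $[J_1,J_2]$. Exponential recovery therefore gives $m=0$, and power-law recovery gives $m=1/\alpha$. The exponent depends on the single neuron and not on the coupling.

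Part (c) is a Fechner law for the interval between bursts. For weak inputs with $D\ge e^{-\tau}$, one interval determines $D$ up to a fixed factor, without knowledge of $J$. By part (b), the variance follows the same law as the mean and does not shrink as $N$ grows.

The linear code for strong inputs is retained. For every $r$ and every $0\le h\le J$, we have $P\le\rho(r)\le P+C/\tau$ (Methods D).

### C. The best dynamic range diverges at 10/9 of the critical coupling

The bursts of Theorem 2 are brief, so they contribute little to the 10–90% measure. To improve that measure we delay the onset of fatigue.

In the *delayed rule*, a spike at time $t$ schedules a threshold rise for time $t+M$, unless a rise is already pending. At a rise, the excess of the threshold over $I$ is set to $u$. At every other step this excess is multiplied by $e^{-1/\tau}$. The rule uses only the neuron's own spikes.

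**Theorem 3.** *Fix $J_c<J_1\le J_2$. There are $u,\tau,M_0,C$ such that, for all $M\ge M_0$ and $J\in[J_1,J_2]$, the delayed rule satisfies*

$$\lim_{r\to0}\rho(r)=0,\qquad\qquad \rho_c(r)-\frac{C}{MP}\le\rho(r)\le\rho_c(r).$$

The response thus approaches the ceiling at every fixed input, and it still vanishes with the input. Together with Theorem 1, this determines the best dynamic range.

**Theorem 4.** *Let $\Delta^*(J)$ be the supremum of $\Delta r$ over all fatigue rules. For $0\le J<10J_c/9$,*

$$\Delta_0(J)\le\Delta^*(J)\le\Delta_0(J)+0.4\ \mathrm{dB},\qquad \Delta_0(J)=10\log_{10}\frac{\ln 9}{\ln(10/9-g/10)}.$$

*For $J\ge10J_c/9$, $\Delta^*(J)=\infty$. Moreover, given $J_2$ and any number of decibels, a single delayed rule exceeds that dynamic range for all $J\in[10J_c/9,J_2]$.*

The results for fatigue rules are summarized below. Above $J_c$, we use different rules for the two columns.

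| Coupling | Smallest Stevens exponent | Best dynamic range |
|---|---|---|
| $J<J_c$ | $1$ | $\Delta_0(J)$, within 0.4 dB |
| $J=J_c$ | $1/2$ | about 23 dB |
| $J_c<J<10J_c/9$ | $0$ | $\Delta_0(J)$, within 0.4 dB |
| $J\ge10J_c/9$ | $0$ | unbounded |

## Discussion

### A. A mechanism of logarithmic coding without a critical point

A rested supercritical network amplifies its input into a burst. The burst raises enough thresholds to make the activity fall faster than the thresholds recover. That state sustains itself, because a smaller recurrent drive is blocked by a proportionally smaller threshold. The network stays quiet until the remaining threshold excess is comparable to the drive supplied by the input. The length of the silence therefore measures the input through the inverse of the recovery kernel.

Several parts of this picture are old. Adrian (1928) related the firing rate of a single fiber to the time at which its recovery curve meets the stimulus. Super-regenerative receivers amplify weak signals by repeated growth and quenching (Armstrong, 1922). Passage near a perturbed saddle takes logarithmic time (Stone & Holmes, 1990). Adaptation is a known source of population bursts (Latham *et al.*, 2000), and adaptive gains produce oscillations in this family of models (Costa *et al.*, 2017).

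To our knowledge, the kernel law for this network and the optimal dynamic range are new. The proofs follow the individual thresholds and never replace them by their population mean.

### B. What the improvement costs

The constructions need no tuning of the coupling, but they do need the resting threshold to match the bias. The critical fixed-threshold network needs both conditions. The main rule of Girardi-Schappo *et al.* (2025) needs neither, and it is not a fatigue rule in our sense. Theorem 2 quantifies the effect of a small mismatch $h\ge0$: it acts as a background input $h/J$, below which the code saturates. We do not know whether robustness to the bias can be added without losing the logarithmic law.

The code is also slow, since it delivers one measurement per burst. Limits on observation time can change which network is best (Azizpour *et al.*, 2026), and our optimality statements concern stationary response curves. Our finite-size guarantee requires $Nr$ to be large compared with $\ln T$. Finally, the constants are not optimized, so the proofs do not certify particular physiological values of $u$ and $\tau$.

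## Methods

### A. The stochastic model

We use Eqs. (2), (3) and (7) of Girardi-Schappo *et al.* (2025), with homogeneous parameters and their choice $\mu=0$. Brackets $\langle\cdot\rangle$ denote averages over neurons, so $\rho_t=\langle X_i(t)\rangle$. The potential is

$$V_i(t+1)=[I+J\rho_t][1-X_i(t)].$$

A neuron with potential $V$ and threshold $\theta$ fires with probability $P+(1-P)\phi(\Gamma(V-\theta))$, where $\phi(x)=\min(1,x_+)$. Starting from rest means that there are no spikes at times $t\le0$.

Write $\theta_i(t+1)=\theta_0+y_i(t)/\Gamma$, where $y_i(t)\ge0$ is known at time $t$. For fatigue rules take $\theta_0=I$, so that $h=0$. Put $\kappa=\Gamma u$ and $z_t=\rho_t+h/J$, with $z_t=\rho_t$ when $h=0$.

At time $t+1$, independently given the past, each neuron has an *external* spike with probability $P$. It has an *internal* spike with probability $[1-X_i(t)]\phi(gz_t-y_i(t))$. It fires if it has either. Define

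$$H_t=\big\langle[1-X_i(t)]\,\phi(gz_t-y_i(t))\big\rangle,\qquad F_t(x)=\big\langle(gx-y_i(t))_+\big\rangle.$$

The conditional mean of $\rho_{t+1}$ is $P+(1-P)H_t$, and $H_t\le F_t(z_t)\le gz_t$.

The response is $\rho(r)=\lim_T\lim_N\mathbb E\,T^{-1}\sum_{t=1}^T\rho_t$. If a limit does not exist, our bounds hold for every value between the lower and upper limits.

Since $\rho(r)\ge P$, the supremum of the response is 1. With $\rho_{\min}=\inf_{r>0}\rho(r)$, the two levels defining $\Delta r$ are $0.1+0.9\rho_{\min}$ and $0.9+0.1\rho_{\min}$. If the response crosses a level more than once, our bounds hold for every choice of crossing.

Suppose that each threshold is a fixed function of the neuron's own spike history. Up to any fixed time there are finitely many histories. By induction on time, the law of large numbers and the continuity of $\phi$, their empirical distribution converges to a deterministic limit as $N\to\infty$. In this *mean-field limit*, $\rho_{t+1}=P+(1-P)H_t$ exactly.

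### B. The ceiling: proof of Theorem 1

The function $f$ is the minimum of $1-x$ and $gx(1-x)$, so $G$ is concave on $[0,1]$. Since $G(0)=G(1)=P\in(0,1)$, it has a unique fixed point $\rho_c$. Moreover, $G(x)\ge x$ exactly when $x\le\rho_c$. The fixed point is nondecreasing in $r$ and in $g$.

For a fatigue rule, $H_t\le f(\rho_t)$, so $\mathbb E\rho_{t+1}\le\mathbb EG(\rho_t)$. Let $\bar x$ be the expected average of $\rho_t$ over $1\le t\le T$. Jensen's inequality gives

$$\bar x\le G(\bar x)+\max(1,g)/T,$$

uniformly in $N$. Hence $\rho(r)\le\rho_c(r)$. Solving (1) as $r\to0$ gives $\rho_c\sim r/(1-g)$ for $g<1$, and $\rho_c\sim\sqrt r$ for $g=1$.

By concavity, the slope of any chord of $G$ ending at $\rho_c$ is at least $G'(1)\ge-(1-P)$. It is at most $(\rho_c-P)/\rho_c\le1-P$. Therefore

$$|G(x)-\rho_c|\le(1-P)\,|x-\rho_c|.\tag{5}$$

With constant thresholds the mean-field dynamics is $\rho_{t+1}=G(\rho_t)$, so the response is $\rho_c$. ∎

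### C. Growth and silence

Put $g_1=J_1/J_c>1$ and $g_2=\max(2,J_2/J_c)$. Choose $0<\delta\le1/(16g_2)$ such that

$$g_1(1-\delta)^2(1-4\delta)\ge1+\delta.$$

Let $0<\epsilon\le\delta^2/2$ and $0<\eta\le\delta/2$. The next two lemmas are deterministic. They apply to any trajectory that satisfies

$$D/2+(1-2\eta)H_t\le z_{t+1}\le2D+(1+\eta)F_t(z_t).\tag{6}$$

The *mass* of a time interval is the sum of $z_t$ over it. It bounds the fraction of neurons that fire in that interval.

**Lemma 1 (growth).** *Let $s\ge1$ and $z_s<\epsilon$. Suppose that a set $Q$, containing a fraction at least $1-2\delta$ of the neurons, has $X_i(s)=0$ and $y_i(s)\le\delta z_s$. Suppose also that, for $i\in Q$, $y_i$ cannot increase before neuron $i$ next fires. Then $z_t$ first reaches $\epsilon$ at a time $t_0\le s+1+\ln(2/D)/\ln(1+\delta)$, and $[s,t_0)$ has mass at most $\delta$.*

*Proof.* Suppose that $z$ has grown by a factor at least $1+\delta$ at every step from $s$ to $t$, and that $z_t<\epsilon$. Then $[s,t]$ has mass at most $\epsilon(1+\delta)/\delta\le\delta$. So the members of $Q$ that have not fired in $[s,t]$ form a fraction at least $1-3\delta$ of the network. They have $y_i(t)\le\delta z_t$.

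Since $gz_t\le1$, we get $H_t\ge(1-3\delta)(1-\delta)gz_t$. By (6), $z_{t+1}\ge(1-\delta)H_t\ge(1+\delta)z_t$, which continues the induction. The time bound follows from $z_s\ge D/2$. ∎

**Lemma 2 (silence).** *Let $0<\gamma\le1$ and $\beta=1-\gamma/2$. Let $1=k_0\ge k_1\ge\cdots$ satisfy $k_{n+1}\ge(1-\gamma/4)k_n$. Suppose that $y_i(t_1+n)\ge k_ny_i(t_1)$ for all $i$ and $n$. Suppose also that, for some $x\in(0,1]$,*

$$z_{t_1+1}\le k_1x,\qquad(1+\eta)F_{t_1}(x)\le\beta x.$$

*Then, for every $n\ge1$ with $k_{n-1}\ge8D/(\gamma x)$,*

$$z_{t_1+n}\le k_nx,\qquad z_{t_1+n}\le\beta^{n-1}+4D/\gamma.\tag{7}$$

*Proof.* The case $n=1$ is immediate. Assume (7) for $n$, and assume $k_n\ge8D/(\gamma x)$. Write $z=z_{t_1+n}$. Since $k_n\ge z/x$,

$$\big(gz-y_i(t_1+n)\big)_+\le\frac zx\,\big(gx-y_i(t_1)\big)_+.$$

Averaging over $i$ and using (6) gives $z_{t_1+n+1}\le2D+\beta z$. This is at most $(\gamma/4+\beta)k_nx\le k_{n+1}x$. It is also at most $\beta^n+4D/\gamma$. ∎

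### D. The kernel law: proof of Theorem 2

**Constants.** Take $\delta$ as in Methods C and define, in order,

$$b=\frac{\min(1,\kappa)}{g_2},\qquad\epsilon=\min\Big(b,\frac{\delta^2}2\Big),\qquad A_0=2+\frac{2eg_2}{\kappa},\qquad W=\Big\lceil\frac{2A_0}{\epsilon}\Big\rceil+1,$$

$$\gamma=\frac1{2W},\qquad\beta=1-\frac\gamma2,\qquad\eta=\min\Big(\frac\delta2,\frac\gamma6\Big),\qquad C_1=\frac{16}{\gamma\epsilon}.$$

Choose $n_1$ with $\beta^{n_1}/(1-\beta)\le\delta/2$, and take $\tau_0>\max(8W,n_1)$. All further constants are independent of $\tau,J,r,h,N,T$. We take $D$ and $D\Lambda$ small in terms of these constants.

Put $k_n=k(n/\tau)$ and $L=\lceil\tau k^{-1}(C_1D)\rceil$. Then $k_L\le C_1D\le k_{L-1}$. By (3), $L\ge\tau$ and $\Lambda\ge\tau\ln(1/D)$. Also $k_{jL}\le Bj^{-\alpha}C_1D\le D$ for a sufficiently large constant $j$. Hence

$$\Lambda/j\le L\le2\Lambda.\tag{8}$$

**The random event.** Given the past, $N\rho_{t+1}$ is a sum of independent Bernoulli variables with mean at least $NP$. Chernoff's bounds show that, outside an event of probability $6Te^{-\eta^2NP/3}$, two statements hold at each of the first $2T$ steps:

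- $\rho_{t+1}$ lies between $1-\eta$ and $1+\eta$ times its conditional mean;
- at most a fraction $2P$ of the neurons has an external spike.

The first statement implies (6), since $P\le\eta$. The rest of the proof is deterministic on this event.

We divide time into cycles, the first beginning at time 1. The *onset* $t_0$ of a cycle is its first time with $z_t\ge\epsilon$. Its last time $t_2$ is defined in Step 2. We prove by induction that the part of each cycle before its onset has mass at most $1$ and length at most $C\Lambda$. Whole cycles will also have length at most $C\Lambda\le T$, so the horizon $2T$ suffices.

For the first cycle, (6) gives $z_1\le2D+2g_2D<\epsilon$. Lemma 1 then applies at $s=1$ to the neurons that have not fired.

**Step 1: every burst collapses.** An internal spike at time $t+1$ requires $y_i(t)<gz_t\le2g_2$. Each spike in the preceding $\tau$ steps contributes at least $\kappa/e$ to $y_i(t)$. So a neuron has at most $A_0-1$ internal spikes in any window of at most $\tau$ steps.

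This spike count is deterministic and needs only $h\le J$. It proves the bound $\rho(r)\le P+C/\tau$ stated in Results B. On our event it also shows that $W$ consecutive steps have mass at most $A_0-1+2DW\le A_0$.

Put $x_t=\min(z_t,b)$, and let $t_1$ be the first $t\ge t_0$ with $x_{t+1}\le(1-\gamma)x_t$. For $t_0\le t\le\min(t_1,t_0+W-1)$ we have

$$x_t\ge\epsilon(1-\gamma)^W\ge\epsilon/2.$$

Since $W\epsilon/2>A_0$, it follows that $t_1<t_0+W-1$. Set $x=x_{t_1}\ge\epsilon/2$. As $x_{t_1+1}<b$, we have

$$z_{t_1+1}=x_{t_1+1}\le(1-\gamma)x.$$

**Step 2: a long silence follows.** We claim that $H_{t_1}\ge F_{t_1}(x)$. A neuron that fires at $t_1$ has $y_i(t_1)\ge\kappa\ge gx$, so it contributes zero to both sides. For the other neurons, use $x\le z_{t_1}$ and $gx\le1$. Now (6) and $\eta\le\gamma/6$ give

$$(1+\eta)F_{t_1}(x)\le\frac{(1+\eta)(1-\gamma)}{1-2\eta}\,x\le\beta x.$$

By (3), $y_i(t_1+n)\ge k_ny_i(t_1)$ and $k_{n+1}\ge k_1k_n$. Also $k_1\ge1-1/\tau\ge1-\gamma/4$. So Lemma 2 applies, and (7) holds for $1\le n\le L$.

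End the cycle at $t_2=t_1+L$. Then $z_{t_2}\le C_1D$. Within the cycle, $z_t\ge\epsilon$ is possible only during a bounded number of steps after the onset. The cycle has length at least $L$ and mass at most

$$A=A_0+2+2/\gamma.$$

**Step 3: the network recovers.** Let $\tilde y_i(t)$ be the contribution to $y_i(t)$ of spikes at times up to $t_1+n_1$. It is nonincreasing for $t\ge t_2$.

Consider the time $t_1+\ell L$, where $\ell\ge1$ is an integer. Spikes of the current cycle that count towards $\tilde y_i$ have weight at most $k_{\ell L-n_1}\le ek_{\ell L}$. Spikes of the $j$-th preceding cycle have weight at most $k_{(\ell+j-1)L}$. Each cycle has mass at most $A$, so (3) gives

$$\langle\tilde y_i(t_1+\ell L)\rangle\le4\kappa A\sum_{j\ge\ell}k_{jL}\le4\kappa ABC_1D\sum_{j\ge\ell}j^{-\alpha}.\tag{9}$$

For $\ell=1$ this is at most $C_2D$, for a constant $C_2$. For a sufficiently large constant $\ell_0$ it is at most $\delta^2D/2$.

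Let $s$ be the first $t\ge t_2$ with $\langle\tilde y_i(t)\rangle\le\delta^2z_t$. Since $z_t\ge D/2$, we have $s\le t_1+\ell_0L$. For $t_2\le t<s$ we have $z_t<C_2D/\delta^2$. By (6) and the bound on $z_{t_2}$, there is a constant $C_3$ such that $z_t\le C_3D<\epsilon$ on all of $[t_2,s]$.

The mass of $(t_1+n_1,s]$ is therefore at most

$$\delta/2+4DL/\gamma+C_3D\ell_0L\le\delta,$$

because $D\Lambda$ is small. By Markov's inequality, at most a fraction $\delta$ of the neurons has $\tilde y_i(s)>\delta z_s$. Thus a fraction at least $1-2\delta$ has not fired in $(t_1+n_1,s]$ and has $y_i(s)\le\delta z_s$.

Lemma 1 now gives the next onset $t_0'\le s+C\ln(1/D)$. The interval $(t_2,t_0')$ has mass at most $2\delta$ and length at most $C\Lambda$. This completes the induction.

**Step 4: conclusions.** We have shown that $L\le t_0'-t_0\le C\Lambda$. With (8) and Step 2, this proves (a).

Each cycle has mass at most $A$, and at each onset $\rho_{t_0}\ge\epsilon/2$. For $T\ge C\Lambda$, the time averages therefore satisfy

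$$c/\Lambda\le\overline{\rho^2}\le\bar\rho\le C/\Lambda.$$

Since $\Lambda\ge\tau_0$, enlarging $\tau_0$ makes $\bar\rho^{\,2}\le c/(2\Lambda)$. This proves (b).

For the exponential kernel, $L=\tau\ln(1/D)+O(\tau)$. Moreover $\langle\tilde y_i(t_2+n)\rangle\le C_2De^{-n/\tau}$, so $s-t_2=O(\tau)$. The two remaining parts of the interval between onsets have lengths $t_1-t_0=O(1)$ and $t_0'-s=O(\ln(1/D))$. This proves (c). ∎

### E. The delayed rule: proof of Theorem 3

We work in the mean-field limit, where $z_t=\rho_t\ge P=D$ for $t\ge1$. Take $\delta$ as in Methods C, $\epsilon=\delta^2/2$ and $\eta=\delta/2$. Choose an integer $n_2\ge4$ with $(1-\epsilon)^{n_2}\le\delta$. Set

$$\tau=M_0=n_2,\qquad\kappa=eg_2,\qquad\lambda=e^{-1/\tau}\ge3/4.$$

A rise never lowers $y_i$, so $y_i(t+n)\ge\lambda^ny_i(t)$.

**Fixed input.** The rises of a neuron are at least $M$ steps apart, and each contributes at most $\kappa(\tau+1)$ to $\sum_ty_i(t)$. So the time average of $\langle y_i(t)\rangle$ is at most $\kappa(\tau+1)/M$. Also $|\rho_{t+1}-G(\rho_t)|\le\langle y_i(t)\rangle$. By (5),

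$$|\rho_{t+1}-\rho_c|\le(1-P)|\rho_t-\rho_c|+\langle y_i(t)\rangle.$$

Averaging over time gives $|\rho(r)-\rho_c(r)|\le\kappa(\tau+1)/(MP)$. The bound $\rho\le\rho_c$ is Theorem 1.

**Vanishing input.** Fix $M\ge M_0$ and let $P$ be small in terms of $M$. Then (6) holds. Call a time $s$ *ready* if $\rho_s<\epsilon$ and a fraction at least $1-2\delta$ of the neurons has $X_i(s)=0$, $y_i(s)\le\delta\rho_s$ and no pending rise. Time 1 is ready. We show that each ready time is followed by another after a long interval of bounded mass.

*Activity persists for $M$ steps.* Lemma 1 gives an onset $t_0$. The neurons of the ready set that have not fired in $[s,t_0)$ form a set $Q'$ of fraction at least $1-3\delta$. They keep $y_i\le\delta\epsilon$ through time $t_0+M-1$. So, if $t_0\le t<t_0+M$ and $\rho_t\ge\epsilon$, then

$$\rho_{t+1}\ge\psi(\rho_t),\qquad\psi(x)=(1-3\delta-x)\,\phi\big((1-\delta)gx\big).$$

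Since $f\le1-1/g_2$, we always have $\rho_t\le x_*:=1-1/(2g_2)$. The function $\psi$ is concave on $[\epsilon,x_*]$. Its endpoint values satisfy

$$\psi(\epsilon)\ge(1-4\delta)(1-\delta)g\epsilon\ge\epsilon,\qquad\psi(x_*)\ge\frac{3}{16g_2}\ge\epsilon.$$

Hence $\rho_t\ge\epsilon$ on $[t_0,t_0+M]$.

*Most neurons are then blocked.* During this period, a member of $Q'$ that has not yet fired does so with probability at least $\epsilon$ per step. Therefore all but a fraction $4\delta$ of the network schedules a rise during $[t_0,t_0+n_2]$. At $t_1=t_0+M+n_2$, these neurons have $y_i\ge\kappa\lambda^{n_2}=g_2$. Thus

$$F_{t_1}(1)\le4\delta g\le1/4,\qquad\rho_{t_1+1}\le P+1/4\le\lambda.$$

Apply Lemma 2 with $x=\gamma=1$ and $k_n=\lambda^n$. With $L=\lceil\tau\ln(1/(8P))\rceil$, it gives

$$\rho_{t_1+n}\le2^{1-n}+4P\quad(1\le n\le L),\qquad\rho_{t_1+L}\le\lambda^L\le8P.$$

*The network becomes ready again.* Choose integers $n_3$ and $R\ge n_3+M$ with

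$$2^{1-n_3}\le\delta/2,\qquad8\kappa\lambda^{R-n_3-M}\le\delta.$$

Put $s'=t_1+L+R$. Since $\rho_{t+1}\le P+g\rho_t$, we have $\rho_t\le C_MP<\epsilon$ on $[t_1+L,s']$, where $C_M$ does not depend on $P$. The mass of $(t_1+n_3,s']$ is at most $\delta/2+4PL+C_MPR$, which is at most $\delta$ for small $P$.

A neuron that does not fire in this interval has no rise after $t_1+n_3+M$. It therefore has no pending rise at $s'$, and

$$y_i(s')\le\kappa\lambda^{L+R-n_3-M}\le\delta P\le\delta\rho_{s'}.$$

So $s'$ is ready.

The interval $[s,s')$ has length at least $L$ and mass at most $M+n_2+n_3+2$. Hence

$$\rho(r)\le\frac{M+n_2+n_3+2}{L},$$

which tends to 0 as $r\to0$. ∎

### F. Dynamic range: proof of Theorem 4

For $g<10/9$, put $r_g=\ln(10/9-g/10)>0$. By (1), $\rho_c(r)<0.1$ for $r<r_g$, and $\rho_c(r)>0.1$ for $r>r_g$. For $g\ge10/9$, we have $\rho_c(r)>0.1$ for every $r>0$.

**Upper bound.** Let $g<10/9$ and take any fatigue rule. By Theorem 1, $\rho_{\min}\le0.1$. The lower level is at least $0.1$, so $r_{10\%}\ge r_g$. The upper level is at most $0.91$, so $\rho\ge P$ gives $r_{90\%}\le\ln(1/0.09)$. Since

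$$10\log_{10}\frac{\ln(1/0.09)}{\ln9}<0.4,$$

we obtain $\Delta r\le\Delta_0(J)+0.4$.

**Lower bound.** Use constant thresholds if $g\le1$, and the delayed rule if $g>1$. In both cases $\rho_{\min}=0$, so the levels are $0.1$ and $0.9$. From $f(x)\le1-x$ we get $\rho\le\rho_c\le1/(2-P)$, and hence $r_{90\%}\ge\ln9$.

Take any $r_0$ with $\rho_c(r_0)>0.1$. Then $\rho(r)>0.1$ for all $r\ge r_0$. This is immediate for constant thresholds, and it holds for the delayed rule when $M$ is large, by Theorem 3 and the monotonicity of $\rho_c$. Hence $r_{10\%}\le r_0$.

For $g<10/9$, let $r_0$ decrease to $r_g$. This gives $\Delta^*(J)\ge\Delta_0(J)$. For $g\ge10/9$, $r_0$ can be arbitrarily small. Since $\rho_c$ is nondecreasing in $g$, one value of $M$ then works on all of $[10J_c/9,J_2]$. ∎

## References

- Adrian ED. (1928). *The Basis of Sensation*. Christophers, London.
- Armstrong EH. (1922). Some recent developments of regenerative circuits. *Proc IRE* **10**, 244–260.
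- Azizpour S, Priesemann V, Zierenberg J & Levina A. (2026). Finite integration time can shift optimal sensitivity away from criticality. arXiv:2602.09491.
- Chacron MJ, Longtin A & Maler L. (2001). Negative interspike interval correlations increase the neuronal capacity for encoding time-dependent stimuli. *J Neurosci* **21**, 5328.
- Copelli M, Roque AC, Oliveira RF & Kinouchi O. (2002). Physics of psychophysics: Stevens and Weber–Fechner laws are transfer functions of excitable media. *Phys Rev E* **65**, 060901.
- Costa AA, Brochini L & Kinouchi O. (2017). Self-organized supercriticality and oscillations in networks of stochastic spiking neurons. *Entropy* **19**, 399.
- Galera EF & Kinouchi O. (2020). Physics of psychophysics: two coupled square lattices of spiking neurons have huge dynamic range at criticality. arXiv:2006.11254.
- Girardi-Schappo M, Maler L & Longtin A. (2025). Optimal rate-variance coding due to firing threshold adaptation near criticality. arXiv:2509.04106.
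- Kinouchi O & Copelli M. (2006). Optimal dynamical range of excitable networks at criticality. *Nat Phys* **2**, 348–351.
- Latham PE, Richmond BJ, Nelson PG & Nirenberg S. (2000). Intrinsic dynamics in neuronal networks. I. Theory. *J Neurophysiol* **83**, 808–827.
- Stone E & Holmes P. (1990). Random perturbations of heteroclinic attractors. *SIAM J Appl Math* **50**, 726–743.
- Zierenberg J, Wilting J, Priesemann V & Levina A. (2020). Tailored ensembles of neural networks optimize sensitivity to stimulus statistics. *Phys Rev Research* **2**, 013115.
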